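\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\let\hat\widehat
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}

\title{\boldmath Vanishing Semiparametric Information on Physics Parameters in Deep Inelastic Scattering with an Unmeasured Large-$x$ Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Deep Inelastic Scattering, a parameter such as $\alpha_s$ or a Wilson coefficient is usually separated from the Parton Distribution Functions (PDFs) by means of DGLAP evolution. We prove that evolution supplies no Fisher information when the PDFs are nonparametric and the data stop short of $x=1$. For a massless structure function $F_2$ or $F_3$ with a fixed number of flavours, at LO, NLO or NNLO, every continuous function of $(x,Q^2)$ on the measured window is a uniform limit of predictions generated by smooth, signed changes of the input PDFs. These changes can be confined to an arbitrarily small unmeasured interval at large $x$. The efficient score therefore vanishes, and no confidence interval of length $O(n^{-1/2})$ is uniformly valid. This remains true under sum rules, and under positivity or Sobolev constraints that the true PDF satisfies strictly. For one non-singlet PDF at LO, observed in Gaussian white noise, we also bound the attainable precision under positivity and sum rules alone. At analytic PDFs, uniformly valid intervals have length at least $n^{-1/2}\exp\{b(\log n)^{1/3}/\log\log n\}$. For a Wilson coefficient entering through an energy-growing factor, length $n^{-1/2+o(1)}$ is attainable.
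\end{abstract}

\section{Introduction}
\label{sec:intro}

Parton Distribution Functions (PDFs) are fitted to the same kind of data from which the strong coupling and Wilson coefficients are extracted. Ignoring this overlap biases $\alpha_s$~\cite{ForteKassabov}, and a PDF fit can absorb part of a signal of new physics~\cite{Carrazza,Hammou,Cole}. In Deep Inelastic Scattering (DIS), the main protection against such absorption is the DGLAP equation. An input PDF is a function of one variable, whereas the data depend on two. One therefore expects most shapes in $(x,Q^2)$ to be out of reach of every PDF, however flexible the parametrisation.

Zhu, ter Hoeve, Kuusela, Ubiali and Wasserman~\cite{Zhu} recently formulated the problem as one of semiparametric inference, with a PDF in $L^2([0,1])$ as the nuisance parameter. They construct a one-step estimator with confidence intervals of length $O(n^{-1/2})$ for $n$ data points, and test it with a PDF made of eight B-splines. Their Assumption~(A1) requires the efficient information per data point to have a positive limit. Positive information is likewise the starting point of the semiparametric theory of other inverse problems~\cite{Magra}. For PDFs, this assumption decides whether an error bar of the usual size can be independent of the parametrisation.

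We show that the assumption fails in the nonparametric model as soon as the data stop at some $x_1<1$. Changes of the PDFs in any small interval above $x_1$ can imitate \emph{every} continuous function of $(x,Q^2)$ on the measured window (Theorem~\ref{thm:dense}). This holds for the massless structure functions $F_2$ and $F_3$ with a fixed number of flavours, through NNLO and including the gluon. The efficient information is then zero for $\alpha_s$ and for multiplicative effects of new physics, whatever the placement of the data points (Theorem~\ref{thm:info}). The imitating perturbations are large, so a bound on the PDF can restore consistency. For a non-singlet PDF at LO and the Wilson coefficient of Ref.~\cite{Zhu}, positivity and the momentum sum rule give back the parametric rate up to a factor $n^{o(1)}$. At analytic PDFs, this factor necessarily exceeds every power of $\log n$ (Theorem~\ref{thm:rates}).

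Several related ambiguities are known. Different large-$x$ power laws can fit the same discrete data~\cite{Courtoy}, and exactly invisible perturbations exist at a fixed scale in charm production~\cite{Li} and for generalised parton distributions~\cite{Bertone}. Truncated moments remove the dependence of $\alpha_s$ on the unmeasured region at \emph{small} $x$, but they still extend to $x=1$~\cite{ForteMagnea,ForteLatorre}. Ref.~\cite{Hanninen} writes the DIS fit as a parametrisation-free inverse problem, with the physics parameters known. That zero information obstructs root-$n$ estimation is classical~\cite{Chamberlain,vdV}, and Ref.~\cite{NicklPaternain} gives examples in an elliptic inverse problem.

The closest mathematical results are those of Dipierro, Savin and Valdinoci~\cite{DSV} and of R\"uland and Salo~\cite{RulandSalo}, who approximate arbitrary functions by local solutions of the fractional heat equation. We follow the latter in using duality and propagation of smallness. In those works the exterior values can be chosen freely \emph{at every time}, so the control has as many variables as the target. Here only the initial condition is free. This requires a different uniqueness argument, which rests on the infinite sequence of poles of the anomalous dimensions.

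Sect.~\ref{sec:model} sets up the model, and Sect.~\ref{sec:info} determines its tangent space and efficient information. Sect.~\ref{sec:rates} treats the attainable precision at LO, and Sect.~\ref{sec:conclusion} discusses the scope of the results. The longer proofs are in the appendices. Throughout, $C$ and $b$ denote large and small positive constants that may change from line to line.

\section{PDF Model}
\label{sec:model}

\subsection{Forward Map}
\label{sec:forward}

Let $t=\log(Q^2/Q_0^2)$, and let $a(t)=\alpha_s(Q^2)/4\pi$ be positive and continuous. A vector $f$ of $d$ input PDFs determines $r$ observables $Kf$ through
\begin{equation}
\partial_t u=P(t)\otimes u,\qquad u(0,\cdot)=f,\qquad Kf(t,\cdot)=\sigma(t)\otimes u(t,\cdot),
\label{eq:dglap}
\end{equation}
where $\otimes$ is the Mellin convolution. At order N$^J$LO the matrix kernels are
\begin{equation}
P(t)=\sum_{j=0}^J a(t)^{j+1}P^{(j)},\qquad \sigma(t)=\sum_{j=0}^J a(t)^j\sigma^{(j)} .
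\end{equation}
The evolution equation is solved exactly. Write $\hat h(N)=\int x^{N-1}h(x)\,dx$ and $\gamma(t,N)=\hat P(t,N)$, and let $E(t,N)$ solve $\partial_tE=\gamma E$ with $E(0,N)=I$. For smooth compactly supported $h$ and large $N_0$,
\begin{equation}
Kh(t,x)=\frac1{2\pi i}\int_{\Re N=N_0}x^{-N}\,\hat\sigma(t,N)E(t,N)\hat h(N)\,dN .
\label{eq:mellin}
\end{equation}

The data lie in a window
\begin{equation}
W=[t_0,t_1]\times[x_0,x_1],\qquad 0<t_0<t_1,\quad 0<x_0<x_1<1 .
\end{equation}
The BCDMS and HERA sets of Ref.~\cite{Zhu} have $x_1=0.75$ and $x_1=0.65$. We fix any non-empty open interval $U$ with closure in $(x_1,1)$ and put
\begin{equation}
\mathcal H_U=\Bigl\{h\in C_c^\infty(U;\mathbb R^d):\ \int h\,dx=\int xh\,dx=0\Bigr\}.
\end{equation}
These perturbations respect the number and momentum sum rules, and they leave the input PDFs unchanged at every measured $x$.

\subsection{Poles of the Kernels}
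\label{sec:poles}

Harmonic polylogarithms~\cite{Remiddi} are the iterated integrals on $(0,1)$ generated from $H=1$ by the weights $1/z$ and $1/(1\pm z)$. We use only two properties of the kernels.
\begin{itemize}
\item[(K1)] Each entry of $P^{(j)}$ and $\sigma^{(j)}$ is a finite linear combination of $\delta(1-z)$, $z^mH(z)$, $H(z)/(1+z)$ and $[H(z)/(1-z)]_+$, where $m\in\mathbb Z$ and $H$ is a harmonic polylogarithm. Moreover, $\gamma=O(\log|N|)$ in a right half-plane.
\item[(K2)] There are integers $0\le p'<p$ such that, for all large integers $k$ of one fixed parity and as $\omega\to0$,
\begin{equation}
\gamma(t,-k+\omega)=\frac{A_0(t)+O(\omega)}{\omega^{p}},\qquad
\hat\sigma(t,-k+\omega)=\frac{B_0(t)+O(\omega)}{\omega^{p'}} .
\label{eq:K2}
\end{equation}
The matrices $A_0$ and $B_0$ do not depend on $k$. For every $t\in[0,t_1]$, $A_0(t)$ is symmetric positive definite and $B_0(t)$ has rank $r$.
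\end{itemize}

Both properties hold for massless QCD in the $\overline{\rm MS}$ scheme with $J\le2$ and a fixed number of flavours. The PDFs split into an even sector, consisting of the gluon and the $q_i+\bar q_i$, and an odd sector, consisting of the $q_i-\bar q_i$. Take $f$ to be either sector, or a single non-singlet combination such as $T_3$ or $V$. Take as observables any structure functions $F_2/x$ or $F_3$ of that sector whose Born-level quark combinations are linearly independent.

Property (K1) is the form in which the splitting functions~\cite{MVV,VMV} and coefficient functions~\cite{vNZ,MochVermaseren} are published. For (K2), recall that a term $z^k\log^l z$ in the expansion at $z=0$ contributes $(-1)^l\,l!\,\omega^{-l-1}$. For large $k$ with the parity of the sector, the highest logarithms multiplying $z^k$ in those expressions are
\begin{center}
\begin{tabular}{cccc}
\hline
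 & $j=0$ & $j=1$ & $j=2$\\
\hline
$P^{(j)}$ & $4D$ & $8D^2\log^2z$ & $\frac{16}{3}D^3\log^4z$\\[2pt]
$\sigma^{(j)}$ & none & $-4C_F\,\hat\sigma^{(0)}\log z$ & $-\frac{20}{3}C_F^2\,\hat\sigma^{(0)}\log^3z$\\[2pt]
\hline
\end{tabular}
\end{center}
Here $\hat\sigma^{(0)}$ is the constant Born matrix, and $D$ is diagonal with entries $C_F$ for quarks and $C_A$ for the gluon. Flavour-mixing terms do not appear, because their highest logarithms multiply only finitely many powers of $z$. The entries are the leading double logarithms, whose resummation applies at every power $z^k$ of this parity; see Eqs.~(2.15)--(2.18) of Ref.~\cite{DKMV}.

Thus (K2) holds with $p=2J+1$ and $p'=2J$. The matrix $A_0$ is a positive multiple of $D^{J+1}$, and $B_0$ is a positive multiple of $\hat\sigma^{(0)}$. It also holds, with $p'=0$, if the observables are the evolved PDFs themselves.

\subsection{Data Model}

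A real parameter $c$ enters through $K_cf=\nu(c)\,Kf$, where $\nu(c)$ is a continuous invertible matrix function on $W$. The coupling $a(t)$ inside $K$ may also depend on $c$. The two main examples are $c=\alpha_s(Q_0^2)$ with $\nu=1$, and the Wilson coefficient of Ref.~\cite{Zhu}, for which
\begin{equation}
\nu(c)=1+cv+c^2v^2,\qquad v=Q^2/\Lambda^2 .
\label{eq:nu}
\end{equation}
The data vector $\bm y$ is Gaussian, and its mean consists of the values of $K_cf$ at $n$ distinct points of $W$. Its covariance is known and satisfies $\bm\Sigma\succeq\varsigma^2I$ for a fixed $\varsigma>0$. The points and the correlations are otherwise arbitrary and may change with $n$.

\section{Semiparametric Information}
\label{sec:info}

\subsection{Nuisance Tangent Space}

\begin{theorem}
\label{thm:dense}
Assume (K1) and (K2). For every continuous $F:W\to\mathbb R^r$ and every $\epsilon>0$, there is an $h\in\mathcal H_U$ with
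\begin{equation}
\sup_W|Kh-F|<\epsilon .
\end{equation}
In particular, this holds for the QCD observables of Sect.~\ref{sec:poles} at LO, NLO and NNLO.
\end{theorem}

\begin{remark}
The condition $x_1<1$ cannot be dropped. Suppose that $x_1=1$, and consider a non-singlet PDF at LO. For $\phi$ smooth and supported inside $W$, the bounded function $(-\partial_t-P^*)\phi$ is supported in $W$ and annihilates $Kh$ for every $h$. Its pairing with $\kappa(t)Kf$ is $\int\phi\,\kappa'Kf$, which can be made non-zero whenever $\kappa'Kf\not\equiv0$ on $W$.
\end{remark}

\begin{remark}
Nonlocality alone does not give density. For the kernel $P(z)=1$, every solution obeys the local equation $x\partial_x\partial_tu=-u$. This kernel has a single pole. In QCD, the soft singularity $1/(1-z)$ produces infinitely many.
\end{remark}

The proof is in Appendix~\ref{app:dense}. A measure on $W$ that annihilates all the $Kh$ gives an identity in $N$, which we continue to the left half-plane. There the kernels depend slowly on $N$ and rationally on $q=e^{i\pi N}$. The identity persists when $q$ is treated as an independent variable, and a pole in $q$ then forces the measure to vanish.

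\subsection{Efficient Score and Confidence Sets}

Write $\dot K_cf=\partial_cK_cf$. As derived in Ref.~\cite{Zhu}, the efficient information relative to a linear space $\mathcal S$ of PDF perturbations is
\begin{equation}
\mathcal I_n(\mathcal S)=\inf_{h\in\mathcal S}\|\dot K_cf-K_ch\|^2_{\bm\Sigma^{-1}},
\end{equation}
where the functions are evaluated at the data points. It is the variance of the efficient score and the denominator of the efficient influence function. We call confidence sets $I_n$ \emph{honest} at level $1-\alpha$ over a class $\mathcal F$ if
\begin{equation}
\liminf_{n\to\infty}\ \inf_{c',\,f'\in\mathcal F}\ \mathbb P_{c',f'}(c'\in I_n)\ge1-\alpha ,
\end{equation}
where $c'$ ranges over a neighbourhood of the true value $c$.

\begin{theorem}
\label{thm:info}
Assume (K1) and (K2) at the true value $c$. As maps into $C(W;\mathbb R^r)$, let $c'\mapsto K_{c'}f$ be differentiable at $c$, and let $c'\mapsto K_{c'}h$ be continuous at $c$ for each $h\in\mathcal H_U$.
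\begin{itemize}
\item[(a)] For every $n$, $\mathcal I_n(\mathcal H_U)=0$.
\item[(b)] Let $\mathcal S_m$ be spaces such that every $h\in\mathcal H_U$ is an $L^1$ limit of functions $h_m\in\mathcal S_m$ supported in $U$. Then $\mathcal I_n(\mathcal S_m)/n\to0$ as $m\to\infty$, uniformly in $n$, in the data points and in $\bm\Sigma$.
\item[(c)] Suppose that for each $h\in\mathcal H_U$ we have $f+\eta h\in\mathcal F$ for all sufficiently small $|\eta|$. If $I_n$ is honest over $\mathcal F$, then for every $M>0$,
\begin{equation}
\liminf_{n\to\infty}\mathbb P_{c,f}\bigl(\operatorname{diam}I_n\ge Mn^{-1/2}\bigr)\ge1-2\alpha .
\end{equation}
In particular, no estimator of $c$ is uniformly root-$n$ consistent.
\end{itemize}
\end{theorem}

\begin{remark}
By (a), the efficient influence function is undefined in the model $\mathcal F=L^2([0,1])$, with or without the sum rule. Part (b) shows that this is not merely an effect of fitting finitely many points. It applies to splines whose knot spacing tends to zero, and it holds even if $n\to\infty$ first. A positive information per point computed with a finite basis is a property of that basis.
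\end{remark}

\begin{remark}
The hypothesis of (c) allows the sum rules. It allows positivity if the true distributions are bounded away from zero on $U$, and any Sobolev or H\"older bound that they satisfy strictly. It even allows the input PDFs to be known exactly outside $U$.
\end{remark}

\begin{proof}
Since $\nu(c)$ is invertible, $K_c\mathcal H_U$ is dense in $C(W;\mathbb R^r)$. Its values at the data points form a dense subspace of $\mathbb R^{rn}$, which must be the whole space. This proves (a).

For any continuous $F$,
\begin{equation}
\|F\|^2_{\bm\Sigma^{-1}}\le n\varsigma^{-2}\sup_W|F|^2 .
\label{eq:norm}
\end{equation}
Given $\epsilon>0$, choose $h\in\mathcal H_U$ with $\sup_W|\dot K_cf-K_ch|<\epsilon$. Eq.~\eqref{eq:g} below, applied to point masses, shows that $K_c$ is bounded from $L^1(U)$ to $C(W)$. The same inequality therefore holds for $h_m$ when $m$ is large, and \eqref{eq:norm} gives (b).

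For (c), put $\delta=Mn^{-1/2}$. With the same $h$, the function $f-\delta h$ lies in $\mathcal F$ for large $n$, and
\begin{equation}
\sup_W|K_{c+\delta}(f-\delta h)-K_cf|\le\delta\,(\epsilon+o(1)).
\end{equation}
By \eqref{eq:norm}, the two Gaussian laws are within $M\epsilon/\varsigma+o(1)$ in total variation. Coverage at both parameter points gives
\begin{equation}
\mathbb P_{c,f}(c\in I_n,\ c+\delta\in I_n)\ge1-2\alpha-M\epsilon/\varsigma-o(1).
\label{eq:twopoint}
\end{equation}
Let $n\to\infty$ and then $\epsilon\to0$. Finally, a uniformly root-$n$ consistent estimator would give honest intervals of length $O(n^{-1/2})$ with $\alpha=1/4$, which is impossible.
\end{proof}

\section{Application: Attainable Precision at Leading Order}
\label{sec:rates}

\subsection{Setup}

We now consider one non-singlet PDF at LO. Let $L=\log(Q^2/\Lambda_{\rm QCD}^2)$, so that $a=1/(\beta_0L)$, and let $L_0>0$ be the value of $L$ at $Q_0$. In the variable $s=\log(L/L_0)$, the evolved PDF $u_f(s,x)$ has Mellin transform $e^{s\gamma_0(N)}\hat f(N)$, where
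\begin{equation}
\gamma_0(N)=\frac{C_F}{\beta_0}\Bigl[3+\frac2{N(N+1)}-4\psi(N+1)-4\gamma_E\Bigr]
\end{equation}
and $\psi$ is the digamma function. We use the white-noise version of the data model, which describes evenly spread measurements:
\begin{equation}
dY=K_cf\,dt\,dx+n^{-1/2}\,d\mathbb W\qquad\text{on }W .
\label{eq:white}
\end{equation}
The parameter ranges over a compact interval, with the true value in its interior. The class $\mathcal F$ is any subset of
\begin{equation}
\mathcal F_1=\Bigl\{f:\int_0^1x|f(x)|\,dx\le1\Bigr\}.
\end{equation}
For $T_3$ and $V$, this bound follows from positivity of the partons and the momentum sum rule.

A confidence set can be built from one weighted average in $x$, in the manner of strict bounds~\cite{Stark}. Let $w(x)=\exp\{-1/[(x-x_0)(x_1-x)]\}$ on $(x_0,x_1)$ and $w=0$ elsewhere, and put
\begin{equation}
\phi_f(s)=\int w\,u_f\,dx=\frac1{2\pi i}\int_{\Re N=2}\hat w(1-N)\,e^{s\gamma_0(N)}\hat f(N)\,dN .
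\end{equation}
On this line $|\hat f|\le1$ and $|\gamma_0|\le C\log|N|$. Also $|\hat w(1-N)|\le Ce^{-b\sqrt{|N|}}$, because $w$ is of Gevrey class two. Hence there is a constant $C_w$ such that, for all $f\in\mathcal F_1$,
\begin{equation}
\phi_f\in\mathcal E=\bigl\{\phi\text{ entire}:\ |\phi(s)|\le e^{C_w(1+|s|^2)}\bigr\}.
\end{equation}
Let $q_\alpha$ be the $(1-\alpha)$-quantile of $\|w\|_2$ times the maximum modulus of a standard Brownian motion on $[0,t_1-t_0]$. Define
\begin{equation}
\hat I_n=\Bigl\{c':\ \min_{\phi\in\mathcal E}\ \sup_{t\in[t_0,t_1]}\Bigl|\int_{t_0}^t\!\!\int w\,dY-\int_{t_0}^t\nu(c',t')\,\phi(s(t'))\,dt'\Bigr|\le\frac{q_\alpha}{\sqrt n}\Bigr\}.
\label{eq:ci}
\end{equation}

\subsection{Results}

\begin{theorem}
\label{thm:rates}
Consider the LO model \eqref{eq:white}.
\begin{itemize}
\item[(a)] Let $c$ be $\alpha_s(Q_0^2)$ or the Wilson coefficient in \eqref{eq:nu}, and let $u_f$ be real-analytic near the window. Fix a non-empty open interval $U'\subset(0,x_0)$. Suppose that $\mathcal F$ contains $f+h$ for all $h\in C_c^\infty(U\cup U')$ with $\int h=\int xh=0$ and $\|h\|_\infty$ below some fixed threshold. Then there is a $b>0$ such that all confidence sets honest over $\mathcal F$ satisfy
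\begin{equation}
\liminf_{n\to\infty}\mathbb P_{c,f}\Bigl(\operatorname{diam}I_n\ge n^{-1/2}\exp\frac{b(\log n)^{1/3}}{\log\log n}\Bigr)\ge1-2\alpha .
\end{equation}
\item[(b)] Let $c$ be the Wilson coefficient in \eqref{eq:nu}. The set $\hat I_n$ has coverage at least $1-\alpha$ for every $n$, every $c$ and every $f\in\mathcal F_1$. At each $(c,f)$ for which $u_f$ is non-negative and not identically zero on the window,
\begin{equation}
\operatorname{diam}\hat I_n=O_P(n^{-1/2+\epsilon})\qquad\text{for every }\epsilon>0 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
The analyticity in (a) holds when $f$ is a finite sum of terms $x^{\lambda}(1-x)^{\lambda'}$ with $\lambda'>-1$. In that case $\hat f$ is a sum of Beta functions, and the inversion contour can be bent into the left half-plane. For positive PDFs of this conventional form, (a) and (b) together fix the optimal exponent for the Wilson coefficient at $1/2$. They also show that the remaining factor grows faster than any power of $\log n$.
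\end{remark}

The two parts are proved in Appendices~\ref{app:lower} and~\ref{app:upper}.

\section{Discussion and Conclusion}
\label{sec:conclusion}

For the observables considered here, the closed tangent space of the PDF model on a window with $x_1<1$ is the same as if there were no evolution equation. Any error bar obtained from their scaling violations therefore depends on a restriction on the PDFs at unmeasured large $x$. This is consistent with the HERA study of Ref.~\cite{Zhu}, where the PDF had to be fixed outside the data region to keep the fit stable. Theorem~\ref{thm:rates}(b) shows, at LO, that a restriction as weak as positivity with the momentum sum rule can suffice.

These statements are asymptotic, and we have not evaluated the constants. They do not show that any published uncertainty is too small. Nor do they exclude information from relations among observables whose Born combinations are linearly dependent. We have not treated $F_L$, mass effects, flavour thresholds, truncated solutions of the evolution equation or hadronic cross sections. Beyond NNLO, Theorems~\ref{thm:dense} and~\ref{thm:info} apply whenever the kernels satisfy (K1) and (K2). At LO, we have not determined the exact size of the factor $n^{o(1)}$, and for $\alpha_s$ we prove only the lower bound.

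\appendix

\section{Density of the Tangent Space}
\label{app:dense}

Call a function \emph{slow} on a set if it is $O(\log^C(2+|N|))$ there. We use the following uniqueness principle.
\begin{itemize}
\item[(U)] Let $F$ be holomorphic on $\Re N\le-N_0$, with $\log^+|F|$ slow. Then $F\equiv0$ if it vanishes at $-k$ for all large $k$ of one parity, or if it decays exponentially along the upper half of the boundary line.
\end{itemize}
Indeed, $Fe^{-\sqrt{-N}}$ is bounded. A non-zero bounded holomorphic function on a half-plane satisfies the Blaschke condition and has a finite logarithmic integral on the boundary~\cite{Koosis}.

\subsection{The Kernels in the Left Half-Plane}

Let $\mathcal A$ be the set of meromorphic functions $F$ on $\mathbb C$ with the following two properties, for some $N_0>2$.
\begin{itemize}
\item[(i)] All poles are integers below $N_0$, and $F$ is slow on $\{\Re N\ge N_0\}\cup\{|\Im N|\ge1\}$.
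\item[(ii)] On $\Re N\le-N_0$, $F$ is a finite sum $\sum_jb_j(N)T_j(e^{i\pi N})$. The $b_j$ are holomorphic and slow there. The $T_j$ are rational, with no poles on the Riemann sphere except $\pm1$.
\end{itemize}
This is an algebra. It contains $1/N$ and is stable under integer shifts. The next lemma is a qualitative form of the reflection identities for harmonic sums~\cite{Prygarin}, with the growth bounds that we need.

\begin{lemma}
\label{lem:reflect}
The Mellin transforms of the kernels in (K1) belong to $\mathcal A$.
\end{lemma}

\begin{proof}
We first show that $F\in\mathcal A$ whenever $F$ is holomorphic and slow on a right half-plane and
\begin{equation}
F(N)-\varepsilon F(N+1)=G(N)/N,\qquad G\in\mathcal A,\quad\varepsilon=\pm1 .
\label{eq:rec}
\end{equation}
Iterating \eqref{eq:rec} continues $F$ to $\mathbb C$ and gives (i).

For (ii), write $G=\sum_jb_jT_j$. After splitting into even and odd parts, we may assume $T_j(-q)=\varepsilon_jT_j(q)$ with $\varepsilon_j=\pm1$. Fix $j$, put $\tau=\varepsilon\varepsilon_j$ and $\beta=b_j/N$, and define
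\begin{equation}
\tilde b_j(N)=-\sum_{l\ge1}\tau^l\bigl[\beta(N-l)-\mathbf 1_{\{\tau=1\}}\beta(-N_0-l)\bigr].
\end{equation}
On a smaller half-plane, Cauchy's estimate gives $|\beta'(N)|\le C\log^C|N|/(|N|\,|\Re N|)$. Hence
\begin{equation}
\sum_{l\ge1}|\beta'(N-l)|\le C\log^C|N|\,/\,|N| .
\end{equation}
The series therefore converges to a slow holomorphic function. For $\tau=-1$ this follows by pairing consecutive terms, and for $\tau=1$ by integrating the derivative. It satisfies $\tilde b_j(N)-\tau\tilde b_j(N+1)=\beta(N)$.

It follows that $\Pi=F-\sum_j\tilde b_jT_j$ obeys $\Pi(N)=\varepsilon\Pi(N+1)$. So $\Pi$ is a meromorphic function of $q=e^{i\pi N}\in\mathbb C\setminus\{0\}$, with poles only at $\pm1$. It is slow as $\Im N\to\pm\infty$, so its singularities at $q=0$ and $q=\infty$ are removable. This proves (ii).

Next we show by induction on the weight that $N\hat H\in\mathcal A$ for each harmonic polylogarithm $H$. For $H=1$ we have $N\hat H=1$. Suppose the claim holds for $H$, and put
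\begin{equation}
F_+(N)=\int_0^1\frac{z^{N-1}-1}{1-z}H\,dz,\qquad F_-(N)=\int_0^1\frac{z^{N-1}}{1+z}H\,dz .
\end{equation}
Both are slow on $\Re N\ge2$. Indeed, $H$ grows at most like a power of a logarithm at the endpoints, and $|z^{N-1}-1|\le\min\{2,|N|(1-z)\}$. They satisfy $F_\pm(N)\mp F_\pm(N+1)=\hat H(N)$, so they lie in $\mathcal A$.

Now let $H_1'$ be $H/z$ or $H/(1\mp z)$. Integration by parts gives
\begin{equation}
N\hat H_1(N)-\hat H_1(1)=-\int_0^1(z^N-z)H_1'(z)\,dz .
\end{equation}
Up to a constant, the right side is $-\hat H(N)$ or $-F_\pm(N+1)$. This completes the induction. Every transform in (K1) is a combination of constants, shifts of $\hat H$, and functions $F_\pm$.
\end{proof}

\subsection{Uniqueness at a Pole}

\begin{lemma}
\label{lem:pole}
Let $0\le p'<p$. Let the matrices $\omega^pA(t,\omega)$ and $\omega^{p'}B(t,\omega)$, of sizes $d\times d$ and $r\times d$, be continuous on $[0,t_1]\times\{|\omega|<2\omega_0\}$ and holomorphic in $\omega$. Suppose that their values $A_0(t)$ and $B_0(t)$ at $\omega=0$ are as in (K2). Let $E(t,\omega)$ solve $\partial_tE=AE$ with $E(0,\omega)=I$. If $\rho$ is a row vector of $r$ finite complex measures on $(0,t_1]$ and
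\begin{equation}
V=\int\rho(dt)\,B(t,\omega)E(t,\omega)
\end{equation}
does not depend on $\omega\ne0$, then $\rho=0$.
\end{lemma}

\begin{proof}
Write $E_{s,t}=E(s,\omega)E(t,\omega)^{-1}$ and define
\begin{equation}
\phi(t,\omega)=\int_{(t,t_1]}\rho(ds)\,B(s,\omega)E_{s,t}
=VE_{0,t}-\int_{(0,t]}\rho(ds)\,B(s,\omega)E_{s,t}.
\label{eq:phi}
\end{equation}
Let $\omega\to0$ along a ray on which $\Re\omega^{-p}\ne0$. The Hermitian part of $A$ is then eventually definite, with the sign of $\Re\omega^{-p}$ and with eigenvalues of modulus at least $b|\omega|^{-p}$. Hence
\begin{equation}
\|E_{s,t}\|\le\exp\bigl(-b|\omega|^{-p}|s-t|\bigr)
\end{equation}
holds for $s\ge t$ if the sign is negative, and for $s\le t$ if it is positive. Use the first expression in \eqref{eq:phi} in the first case and the second in the other. In both cases,
\begin{equation}
\int_0^{t_1}|\phi(t,\omega)|\,dt=O(|\omega|^{p-p'})\longrightarrow0 .
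\end{equation}

For a continuous function $\chi$, the integral $\int\chi\phi\,dt$ is holomorphic in a punctured disc and is $O(\exp(C|\omega|^{-p}))$. Choose finitely many of the above rays with angular gaps below $\pi/p$. By the Phragm\'en--Lindel\"of principle, the integral is bounded near $\omega=0$. Its singularity is thus removable, and its value at $0$ is zero. Since $\chi$ is arbitrary and $\phi$ is right-continuous in $t$, the Laurent coefficients $[\phi(t,\cdot)]_l$ vanish for all $l\le0$ and all $t$.

From $\partial_tE_{s,t}=-E_{s,t}A(t,\omega)$ and Fubini's theorem,
\begin{equation}
\phi(t,\omega)=\int_{(t,t_1]}\rho(ds)\,B(s,\omega)+\int_t^{t_1}\phi(s,\omega)A(s,\omega)\,ds .
\label{eq:volterra}
\end{equation}
Taking the coefficient of $\omega^{-p'}$ gives
\begin{equation}
\rho(ds)\,B_0(s)=-[\phi(s,\cdot)A(s,\cdot)]_{-p'}\,ds .
\end{equation}
Put $\theta(s)=\max_{|\omega|=\omega_0}|\phi(s,\omega)|$. Since $B_0$ has a bounded right inverse, we obtain $|\rho|(ds)\le C\theta(s)\,ds$. Inserting this in \eqref{eq:volterra} gives $\theta(t)\le C\int_t^{t_1}\theta(s)\,ds$. By Gronwall's inequality $\theta=0$, and so $\rho=0$.
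\end{proof}

\subsection{Proof of Theorem~\ref{thm:dense}}

Let $\mu$ be a row vector of finite measures on $W$ that annihilates $K\mathcal H_U$. By the Hahn--Banach theorem, it suffices to show that $\mu=0$. Put
\begin{equation}
\Phi(N)=\int_Wx^{-N}\mu(dt,dx)\,\hat\sigma(t,N)E(t,N).
\end{equation}
By Lemma~\ref{lem:reflect}, for $N_0$ large this is holomorphic away from the integers below $N_0$.

\paragraph{Step 1: continuation of $\Phi$.}
By (K1), $|\Phi|\le C|N|^Cx_0^{-\Re N}$ on $\Re N\ge N_0$. So $\Phi(N)=\langle g,x^{-N}\rangle$ for large $\Re N$, where $g$ is a distribution supported in $[x_0,\infty)$. By \eqref{eq:mellin},
\begin{equation}
\langle\mu,Kh\rangle=\langle g,h\rangle=\frac1{2\pi i}\int_{\Re N=N_0}\Phi\,\hat h\,dN .
\end{equation}

Let $\Gamma$ consist of the two rays from $N_0$ in the directions $e^{\pm3\pi i/4}$. Between $\Gamma$ and the vertical line, $\log^+|x_1^N\Phi|$ is slow. If $h\in C_c^\infty((x_1,\infty))$, then $N^2\Phi\hat h$ is bounded on both contours and has at most exponential growth between them. By the Phragm\'en--Lindel\"of principle it is bounded between them, so the contour may be moved to $\Gamma$. Thus
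\begin{equation}
g(x)=\frac1{2\pi i}\int_\Gamma\Phi(N)\,x^{N-1}\,dN,\qquad x>x_1 .
\label{eq:g}
\end{equation}
The integral converges exponentially. Hence $g$ is real-analytic on $(x_1,\infty)$, and it is bounded on $U$ by $C\|\mu\|$. So far $\mu$ was arbitrary.

Since $\mu$ annihilates $K\mathcal H_U$, we have $g=g_0+g_1x$ on $U$ for constant vectors $g_0,g_1$. By analyticity this holds on all of $(x_1,\infty)$. Therefore
\begin{equation}
\Phi(N)-\frac{g_0\,x_1^{1-N}}{N-1}-\frac{g_1\,x_1^{2-N}}{N-2}
\end{equation}
is the transform of a distribution supported in $[x_0,x_1]$. By the Paley--Wiener--Schwartz theorem, $x_1^N\Phi(N)$ extends holomorphically to $\Re N\le0$, with polynomial growth.

\paragraph{Step 2: separating $q$ from $N$.}
For $\Re N\le-N_0$, use (ii) to replace $e^{i\pi N}$ by an independent variable $q\ne\pm1$. This defines $\gamma(t,N;q)$ and $\hat\sigma(t,N;q)$. Let $E(t,N;q)$ be the corresponding solution of the evolution equation, and put
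\begin{equation}
\Psi(N,q)=\int_W(x_1/x)^N\mu(dt,dx)\,\hat\sigma(t,N;q)E(t,N;q)-x_1^N\Phi(N).
\end{equation}
This function is holomorphic, and $\log^+|\Psi|$ is slow uniformly for $|q|\le1/2$. By construction, $\Psi(N,e^{i\pi N})=0$.

Expand $\Psi=\sum_{l\ge0}\Psi_l(N)q^l$ at $q=0$, and suppose that $\Psi_l$ is the first coefficient that is not identically zero. Set $N=-N_0+iy$ with $y\ge1$ and $q=e^{i\pi N}$, so that $|q|=e^{-\pi y}$. Cauchy's estimates for the later coefficients give
\begin{equation}
|\Psi_l(-N_0+iy)|\le C\exp\bigl(-\pi y+C\log^C(2+y)\bigr).
\end{equation}
This contradicts (U). Hence $\Psi(N,q)=0$ for all $q\ne\pm1$.

\paragraph{Step 3: the pole in $q$.}
Let $\varepsilon=(-1)^k$ for the parity in (K2). Expand at $\omega=0$:
\begin{equation}
\gamma(t,N;\varepsilon e^{i\pi\omega})=\sum_{l\ge-l_0}\beta_l(t,N)\,\omega^l,\qquad l_0\ge p .
\end{equation}
Each $\beta_l$ is holomorphic and slow in $N$. Substituting $N=-k+\omega$ recovers $\gamma(t,-k+\omega)$, whose coefficient of $\omega^{-l_0}$ is therefore $\beta_{-l_0}(t,-k)$. If $l_0>p$, this vanishes by (K2), and $\beta_{-l_0}\equiv0$ by (U). Repeating the argument, we may take $l_0=p$, and then (U) gives $\beta_{-p}(t,N)\equiv A_0(t)$. In the same way, $\hat\sigma(t,N;\varepsilon e^{i\pi\omega})$ has leading term $B_0(t)\omega^{-p'}$ for every $N$.

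Fix $N$. By Step 2, Lemma~\ref{lem:pole} applies to the measure $\rho(dt)=\int_x(x_1/x)^N\mu(dt,dx)$, which must therefore vanish. Thus $\mu$ annihilates $\chi(t)x^k$ for every continuous $\chi$ and every integer $k\ge N_0$. These functions span a dense subspace of $C(W)$, so $\mu=0$. \qed

\section{Lower Bound at Leading Order}
\label{app:lower}

We repeatedly use the two-constants theorem~\cite{Ransford}. Suppose a holomorphic function is bounded by $M\ge1$ in a domain, and by $\epsilon\le1$ on part of the boundary. Then it is bounded by $M\epsilon^\theta$ wherever that part has harmonic measure at least $\theta$.

\begin{lemma}
\label{lem:cost}
Let $F$ be real-analytic near $W'=[s_0,s_1]\times[x_0,x_1]$, where $0<s_0<s_1$. There is a $b>0$ such that, for all large $R$, some $h\in C_c^\infty(U)$ satisfies
\begin{equation}
\|h\|_\infty\le R,\qquad \sup_{W'}|u_h-F|\le\epsilon(R):=\exp\Bigl(-\frac{b(\log R)^{1/3}}{\log\log R}\Bigr).
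\end{equation}
\end{lemma}

\begin{proof}
Fix $x_*\in U$ and use the variable $\xi=\log(x/x_*)$. The window becomes $-\ell\le\xi\le-\ell'$ with $\ell'>0$. The LO evolution kernel is positive, so $u_h(s,\xi)=\int h(\xi+y)\,\pi_s(dy)$ for a positive measure $\pi_s$ on $[0,\infty)$ with Laplace transform $e^{s\gamma_0(N)}$.

For a measure $\mu$ on $W'$ with $\|\mu\|\le1$, define the measure $g$ by $\langle\mu,u_h\rangle=\int h\,dg$. It is supported in $[-\ell,\infty)$ and satisfies $\int e^{-\xi}d|g|\le C$. By convex duality, the best approximation error with $\|h\|_\infty\le R$ equals
\begin{equation}
\sup_{\|\mu\|\le1}\bigl\{\langle\mu,F\rangle-R\,|g|(U)\bigr\}.
\end{equation}
It therefore suffices to bound $\langle\mu,F\rangle$ when $|g|(U)\le C/R$. Write $\log R=A^2m^3$. We will fix a constant $M$ depending only on $\ell$, then a constant $A$ depending on $M$, and finally take $m$ large.

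Let $\tilde\mu$ be $\mu$ minus the restriction of $g$ to $\xi\le0$, placed on the line $s=0$. Put
\begin{equation}
G(N,\lambda)=\int e^{-N\xi+\lambda s}\,d\tilde\mu,\qquad \Phi(N)=G(N,\gamma_0(N)).
\end{equation}
Then $G$ is entire and
\begin{equation}
|G(N,\lambda)|\le Ce^{\ell\max(\Re N,0)}\qquad\text{for }\Re\lambda\le0 .
\label{eq:Gbound}
\end{equation}
For $\Re N\ge1$ we have $\Phi(N)=\int_{\xi>0}e^{-N\xi}\,dg$.

\paragraph{Step 1: $\Phi$ is small on a vertical line.}
At a fixed positive distance from its poles, $\gamma_0=O(\log(2+|N|))$. We may therefore move the contour in \eqref{eq:g} to the boundary of the half-strip $\Re N\le1$, $|\Im N|\le1$. This shows that the density $g(\xi)$ is holomorphic for $\Re\xi>-\ell'$, with $|g(\xi)|\le Ce^{2|\xi|}$ for $\Re\xi\ge-\ell'/2$.

Since $g'$ is bounded near $0$, the bound on $|g|(U)$ gives $|g|\le CR^{-1/2}$ on a fixed interval $[0,\eta]$. Slit the domain $\{\Re\xi>-\ell'/2,\ |\xi|<2Am\}$ along this interval. At points of $[0,Am]$, the slit has harmonic measure at least $b/(Am)$. Hence $|g|\le\exp(CAm-bAm^2)$ on $[0,Am]$. Splitting the integral for $\Phi$ at $Am$ gives
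\begin{equation}
|\Phi(N)|\le e^{-bAm^2}\qquad\text{for }\Re N=m,
\end{equation}
with $b$ independent of $A$.

\paragraph{Step 2: $\Phi$ is small between the poles.}
Put $b_0=4C_F/\beta_0$ and $\lambda_m=-b_0\log m$. For real $N\le-2$, the reflection formula for $\psi$ gives
\begin{equation}
\gamma_0(N)=b_0\bigl(\pi\cot\pi N-\log|N|\bigr)+O(1).
\end{equation}
Fix a real $\lambda$ with $|\lambda-\lambda_m|\le1$. For each integer $k\in[m,Mm]$ there is an $N_k\in(-k-1,-k)$ with $\gamma_0(N_k)=\lambda$. Its distance from the integers is at least some $\eta_M>0$.

On the rectangle $-2Mm\le\Re N\le m$, $1\le\Im N\le m$, we have $|\Phi|\le e^{Cm}$. At points with $\Im N=2$ and $-Mm-1\le\Re N\le0$, the right side of the rectangle has harmonic measure at least $b_M/m$. So $|\Phi|\le\exp(Cm-b_MAm)$ at those points. Apply the two-constants theorem once more, on the rectangle of fixed shape
\begin{equation}
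-k-1+\eta_M/2\le\Re N\le-k-\eta_M/2,\qquad -1\le\Im N\le2 .
\end{equation}
We obtain
\begin{equation}
|G(N_k,\lambda)|=|\Phi(N_k)|\le e^{-A'm},
\label{eq:small}
\end{equation}
where $A'$ is as large as we wish if $A$ is large enough.

\paragraph{Step 3: $G$ is small on a bidisc.}
Consider the Blaschke product of the left half-plane
\begin{equation}
B(N)=\prod_{k\in[m,Mm],\ k\text{ even}}\frac{N_k-N}{N_k+N}.
\end{equation}
Its zeros satisfy $|N_k-N_{k'}|\ge|k-k'|/2$, so Stirling's formula gives $|B'(N_k)|\ge e^{-C_Mm}$. Choose $A$ so that $A'>C_M+1$. By \eqref{eq:small}, the residues of $G(\cdot,\lambda)/B$ at the $N_k$ then have total modulus at most one.

Subtract these principal parts and apply the maximum principle for bounded functions in the left half-plane, using \eqref{eq:Gbound}. For $N\in[-m/2,-m/4]$ this gives
\begin{equation}
|G(N,\lambda)|\le C|B(N)|\le C\exp\Bigl(-2|N|\sum_{k\text{ even}}\frac1{|N_k|}\Bigr)\le CM^{-m/5}.
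\end{equation}
In the disc $|N|<m$, this segment has harmonic measure at least an absolute constant $\theta_0>0$ at all points with $|N|\le1$. There $|G|\le Ce^{\ell m}M^{-\theta_0m/5}$, which is at most $e^{-m}$ once $M$ is fixed large enough.

This holds for every real $\lambda$ with $|\lambda-\lambda_m|\le1$. The two-constants theorem in the disc $|\lambda-\lambda_m|<2$ now gives $|G|\le e^{-bm}$ on the bidisc $|N|\le1$, $|\lambda-\lambda_m|\le1$. By Cauchy's estimates,
\begin{equation}
\Bigl|\int\xi^ls^{l'}e^{\lambda_ms}\,d\tilde\mu\Bigr|\le l!\,l'!\,e^{-bm}.
\label{eq:moments}
\end{equation}

\paragraph{Step 4: pairing with $F$.}
The function $e^{-\lambda_ms}F$ is holomorphic and bounded by $m^C$ on a fixed complex neighbourhood of $W'$. Truncate its Chebyshev series in $(s,\xi)$ at degree $j$ in each variable, and multiply by $1-(1-s/s_1)^j$. The resulting polynomial $p_j$ vanishes at $s=0$ and is within $m^Ce^{-bj}$ of $e^{-\lambda_ms}F$ on $W'$. Its coefficients have total modulus at most $m^Ce^{Cj}$.

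Because $p_j$ vanishes at $s=0$, the function $e^{\lambda_ms}p_j$ has the same integral against $\mu$ and $\tilde\mu$. So \eqref{eq:moments} gives
\begin{equation}
|\langle\mu,F\rangle|\le m^C\bigl(e^{-bj}+e^{Cj\log j-bm}\bigr).
\end{equation}
Take $j$ to be the integer part of a small multiple of $m/\log m$. Then $|\langle\mu,F\rangle|\le e^{-bm/\log m}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(a)]
For both parameters, $K_cf(t,x)=\nu(c,t)\,u_f(s(c,t),x)$, where $\nu$ and $s$ are analytic and $\partial_ts>0$. Hence $\dot K_cf=\nu\,F(s,x)$, with $F$ real-analytic near a rectangle $W'$ that is slightly longer in $s$ than the window.

For small $\delta>0$, take $h$ from Lemma~\ref{lem:cost} with $R=\eta/\delta$. Add to $h$ a combination of two fixed functions in $C_c^\infty(U')$, with coefficients $O(R)$, so that $\int h=\int xh=0$. This does not change $u_h$ for $x\ge x_0$. If $\eta$ is a small constant, then $f-\delta h\in\mathcal F$. Since $u_h=F+O(\epsilon(R))$ on $W'$, a Taylor expansion gives
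\begin{equation}
\sup_W|K_{c+\delta}(f-\delta h)-K_cf|\le C\delta\,\epsilon(\eta/\delta)+C\delta^2 .
\end{equation}
Take $\delta=n^{-1/2}\exp\{b'(\log n)^{1/3}/\log\log n\}$ with $b'$ small. The right side is then $o(n^{-1/2})$, so the total variation distance between the two laws tends to zero. The argument of \eqref{eq:twopoint} finishes the proof.
\end{proof}

\section{Upper Bound at Leading Order}
\label{app:upper}

In the variable $s$ we have $v=v_0\exp(L_0e^s)$ with $v_0>0$, so $\nu(c)$ is an entire function of $s$. It is at least $3/4$ on the real axis. Let $[s_0,s_1]$ be the measured range.

\begin{lemma}
\label{lem:stable}
Fix $c$, a non-zero $\phi\in\mathcal E$, and $0<\theta<1$. There is a constant $C$ such that, for all $c'$ in the parameter interval and all $\phi_1\in\mathcal E$,
\begin{equation}
|c'-c|\le C\Delta^\theta,\qquad \Delta=\sup_{[s_0,s_1]}|\nu(c)\phi-\nu(c')\phi_1| .
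\end{equation}
\end{lemma}

\begin{proof}
If $c\ne0$, then $\nu(c)$ vanishes exactly where $cv=e^{\pm2\pi i/3}$. These zeros are simple, and for large $\varrho$ at least $be^{\varrho}$ of them lie in $|s|\le\varrho$. Different real values of $c$ have no zeros in common. By Jensen's formula, a non-zero member of $\mathcal E$ has only $O(\varrho^2)$ zeros in that disc. So $\Delta=0$ forces $c'=c$. Since $\mathcal E$ is compact by Montel's theorem, it remains to treat small $\delta=c'-c\ne0$.

Put $\kappa=\partial_c\log\nu(c)$. On $[s_0,s_1]$,
\begin{equation}
\kappa\phi=\frac{\phi-\phi_1}{\delta}+O\Bigl(|\delta|+\frac{\Delta}{|\delta|}\Bigr).
\label{eq:lin}
\end{equation}
Substitute $s=\bar s+\tau(\zeta+\zeta^{-1})$, where $\bar s=(s_0+s_1)/2$ and $\tau=(s_1-s_0)/4$. Write $[\,\cdot\,]_j$ for the Laurent coefficients on $|\zeta|=1$. Cauchy's estimate on $|\zeta|=\sqrt j$ gives
\begin{equation}
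|[\phi-\phi_1]_j|\le e^{Cj}j^{-j/2}.
\label{eq:coef}
\end{equation}
We claim that for every large $j_0$ there is a $j\in[j_0,Cj_0]$ with
\begin{equation}
|[\kappa\phi]_j|\ge(\log j_0)^{-Cj_0}.
\label{eq:claim}
\end{equation}

Suppose first that $c\ne0$. By the count of zeros above, $\kappa\phi$ has poles in $|\zeta|>1$, all of them simple. Let $\zeta_1,\dots,\zeta_k$ be those of least modulus $\varrho_0$. Then
\begin{equation}
[\kappa\phi]_j=\sum_{l=1}^k\beta_l\zeta_l^{-j}+o(\varrho_0^{-j}),\qquad\beta_l\ne0 .
\end{equation}
The Vandermonde matrix of the $\zeta_l^{-1}$ is invertible. So among any $k$ consecutive large indices, one has $|[\kappa\phi]_j|\ge b\varrho_0^{-j}$. This implies \eqref{eq:claim}.

Now let $c=0$, so that $\kappa=v$. With $\lambda=L_0e^{\bar s}$ we have
\begin{equation}
\log\max_{|\zeta|=\varrho}|v\phi|=(1+o(1))\,\lambda e^{\tau\varrho}.
\label{eq:growth}
\end{equation}
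The upper bound is immediate. For the lower bound, consider the disc of radius $1/\varrho$ about $\zeta=\varrho-1/\varrho$. On this disc $\log|v|$ has the stated size. By the three-circles theorem in the $s$-plane, $|\phi|\ge\exp(-C\varrho^2\log\varrho)$ somewhere in it. The maximum principle then gives \eqref{eq:growth}.

Let $\mathsf m(\varrho)=\max_{j\ge0}|[v\phi]_j|\varrho^j$. The Laurent series is symmetric in $j$, so
\begin{equation}
\mathsf m(\varrho)\le\max_{|\zeta|=\varrho}|v\phi|\le2(1+\varrho^2)\,\mathsf m(\varrho+1/\varrho).
\end{equation}
Thus $\log\mathsf m(\varrho)$ also has the asymptotics \eqref{eq:growth}. An index $j$ attaining $\mathsf m(\varrho)$ satisfies $\mathsf m(\varrho\pm1)\ge\mathsf m(\varrho)(1\pm1/\varrho)^j$. Hence $b\varrho e^{\tau\varrho}\le j\le C\varrho e^{\tau\varrho}$, and $|[v\phi]_j|\ge\varrho^{-j}$. Choosing $\varrho$ with $b\varrho e^{\tau\varrho}=j_0$ proves \eqref{eq:claim}.

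Finally, let $j_0$ be the least index from which the right side of \eqref{eq:coef} stays below $\delta^2$. Then $j_0$ is of order $\log(1/|\delta|)/\log\log(1/|\delta|)$, and the right side of \eqref{eq:claim} is $|\delta|^{o(1)}$. Taking the $j$th coefficient of \eqref{eq:lin} gives
\begin{equation}
|\delta|^{o(1)}\le C|\delta|+C\Delta/|\delta| .
\end{equation}
Hence $|\delta|^{1+o(1)}\le\Delta$ as $\delta\to0$, uniformly in $\phi_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(b)]
At $c'=c$ and $\phi=\phi_f$, the residual in \eqref{eq:ci} is $n^{-1/2}\|w\|_2$ times a Brownian motion. This gives the coverage.

Let $c'\in\hat I_n$, with minimiser $\phi_1$. By the triangle inequality, the primitive in $t$ of $\nu(c)\phi_f-\nu(c')\phi_1$ is $O_P(n^{-1/2})$, uniformly in $t$ and $c'$. Each derivative of this difference is bounded uniformly over $\mathcal E$ and the parameter interval. The Landau--Kolmogorov inequality therefore gives $\Delta=O_P(n^{-1/2+\epsilon})$ for every $\epsilon>0$. The assumption on $u_f$ ensures $\phi_f\ne0$, and Lemma~\ref{lem:stable} completes the proof.
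\end{proof}

\end{document}
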